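# DISCO analysis in arbitrary designs: the detection threshold and a criterion for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizzo and Székely proved that the distance components (DISCO) test is consistent when the number of samples is fixed, their sizes are proportional, and second moments are finite. We determine, up to constant factors, the smallest between-sample dispersion that the DISCO permutation test is guaranteed to detect. The result holds for every one-way design with at least two observations per sample, every dimension, every index $\alpha\in(0,2)$, and every polynomial tail bound of order $\beta>\alpha/2$. Two explicit terms govern the threshold. One is unavoidable for all tests, and the other measures the imbalance of the design. A necessary and sufficient condition for uniform consistency follows. Reweighting the within-sample components removes the second term and gives a minimax rate-optimal test in every design.

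## 1. Introduction

Given independent samples of sizes $n_1,\dots,n_K$ from distributions $F_1,\dots,F_K$ on $\mathbb R^p$, consider the hypothesis
$$H_0: F_1=\cdots=F_K. \tag{1.1}$$
Rizzo and Székely (2010) test (1.1) by splitting a total dispersion, computed from $\alpha$th powers of distances, into between-sample and within-sample components. Their Theorem 3 states that for $0<\alpha<2$ this DISCO test is consistent against every fixed alternative with finite second moments. There $K$ is fixed, and each sample contains a positive limiting fraction of the data.

We replace this sufficient condition by matching upper and lower bounds that hold at every sample size. The bounds concern the permutation test, which is the form in which DISCO is applied. They allow any number of samples, arbitrary imbalance, and distributions whose dispersion is infinite. They also identify the sequences of designs along which the test is not uniformly consistent.

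The closest finite-sample results are the power guarantees of Kim, Balakrishnan and Wasserman (2022) and Domingo-Enrich, Dwivedi and Mackey (2025) for two-sample permutation tests whose kernels have finite variance. For growing $K$, see Zhan and Hart (2014), and Kim (2021), who proves that a maximum-type kernel test is optimal against sparse alternatives.

The reweighted statistic used below is not new. It is a multiple of the $U$-statistic version of the Gini covariance of Dang et al. (2021). Sang and Dang (2023) study it in high dimension under fourth moments, and Jiménez-Gamero and Sillero-Denamiel (2025) study it for large $K$. It is also well known that imbalance combined with unequal dispersions distorts $F$ tests and their distance-based versions (Box (1954), Akritas and Papadatos (2004), Anderson and Walsh (2013)). To our knowledge, neither the order of this effect on DISCO nor the optimal threshold for $\alpha/2<\beta\le\alpha$ has been determined in the literature. For $\beta>\alpha$ the optimal threshold has the order $\sqrt K$ familiar from Gaussian models (Baraud (2002)).

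Section 2 describes how the distance components change under permutation. The main result, Theorem 1, and its consequences are in Section 3. Section 4 gives examples, and the longer proofs are in the Appendix.

## 2. Distance components

### 2.1. Sample and population dispersion

Fix $0<\alpha<2$ and $\beta>\alpha/2$, and put
$$r=\beta/\alpha,\qquad s=2-1/r.$$
Let $\mathcal P_\beta$ be the class of laws on $\mathbb R^p$ with $P(|X|>t)\le t^{-\beta}$ for all $t>0$. After rescaling, it contains any law with a finite moment of order $\beta$. Throughout, $F_1,\dots,F_K\in\mathcal P_\beta$.

A *design* is a list $n_1\ge\cdots\ge n_K\ge2$ with $K\ge2$. Put $N=\sum_j n_j$ and $M=N-n_1$. Number the observations $X_1,\dots,X_N$ sample by sample, and let $j(i)$ be the sample containing $X_i$. The total, within-sample and between-sample dispersions are
$$T=\frac1{2N}\sum_{i,l}|X_i-X_l|^\alpha,\qquad W_j=\frac1{2n_j}\sum_{j(i)=j(l)=j}|X_i-X_l|^\alpha,\qquad S=T-\sum_jW_j.$$
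The reweighted between-sample statistic is
$$\tilde S=S-\sum_j\theta_jW_j,\qquad \theta_j=\frac{N-n_j}{N(n_j-1)}.$$

We use the embedding of Schoenberg (1938); see also Lyons (2013) and Sejdinovic et al. (2013). Let $\kappa:\mathbb R^p\to\mathcal G$ be the feature map of the Gaussian kernel, so that $\langle\kappa(x),\kappa(y)\rangle=e^{-|x-y|^2}$. Let $\lambda(du)$ be the multiple of $u^{-1-\alpha/2}du$ on $(0,\infty)$ for which $2\int(1-e^{-uz^2})\lambda(du)=|z|^\alpha$. Define $\phi(x)\in\mathcal H=L^2(\lambda;\mathcal G)$ by $\phi(x)(u)=\kappa(\sqrt u\,x)-\kappa(0)$. Then $\|\phi(x)-\phi(y)\|^2=|x-y|^\alpha$ and
$$2\langle\phi(x),\phi(y)\rangle=|x|^\alpha+|y|^\alpha-|x-y|^\alpha. \tag{2.1}$$

Put $Z_i=\phi(X_i)$ and $Y_i=\|Z_i\|^2=|X_i|^\alpha$, and let $N\times N$ matrices act on $\mathcal H^N$. If $Q_j$ is the centering projection on sample $j$, then
$$W_j=\langle Z,Q_jZ\rangle,\qquad S=\langle Z,HZ\rangle,\qquad H_{il}=\frac{I\{j(i)=j(l)\}}{n_{j(i)}}-\frac1N.$$
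The matrix $H$ is an orthogonal projection of rank $K-1$ that annihilates constants.

Since $\beta>\alpha/2$, the means $\mu_F=\int\phi\,dF$ exist and are uniformly bounded on $\mathcal P_\beta$. The energy distance is $\mathcal E_\alpha(F,G)=2\|\mu_F-\mu_G\|^2$. This agrees with the usual definition when $\alpha$th moments exist. It vanishes only if $F=G$, because the Gaussian kernel is characteristic.

Write $\mu_i=EZ_i$, $\bar\mu=N^{-1}\sum_i\mu_i$ and $\delta_i=\|\mu_i-\bar\mu\|$. The population counterpart of $S$ is
$$\Delta=\sum_{j<k}\frac{n_jn_k}{2N}\,\mathcal E_\alpha(F_j,F_k)=\sum_i\delta_i^2=\|H\mu\|^2.$$

Unless stated otherwise, $C$ denotes a constant depending only on $\alpha$ and $\beta$. The notation $O(\cdot)$ and $O_P(\cdot)$ is likewise uniform in the design, the dimension and the distributions. For example, $\Delta\le\sum_i\|\mu_i-\mu_1\|^2\le CM$.

**Proposition 1.** *Let $X\sim F$ and $X'\sim G$ be independent, with $F,G\in\mathcal P_\beta$, and put $\delta=\|\mu_F-\mu_G\|$.*

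(i) *$P(|\langle\phi(X),\phi(X')\rangle|>t)\le Ct^{-2r}$ for all $t>0$.*

(ii) *If $r\ge1$, then $E\langle v,\phi(X)\rangle^2\le C\|v\|^2$ for all $v\in\mathcal H$.*

(iii) *If $r>1$, then $\big|E|X|^\alpha-E|X'|^\alpha\big|\le C\delta^{2-2/s}$.*

(iv) *If $r=1$, then $\big|E(|X|^\alpha\wedge u)-E(|X'|^\alpha\wedge u)\big|\le C\log(e+u\delta^2)$ for all $u>0$.*

See Appendix A.1 for the proof.

### 2.2. Decomposition under permutation

Let $n_*=n_{j(\lceil N/2\rceil)}$ be the size of the sample containing the middle observation, and set
$$w_i=\frac1{n_{j(i)}}-\frac1{n_*},\qquad b=\sum_{i=1}^N|w_i|.$$
Then $|w_i|\le1/2$. At most $N/2$ of the $w_i$ are positive, and at most $N/2$ are negative. Hence, for every $a>0$,
$$\frac1N\sum_{i,l}|w_i-w_l|^a\ge\frac12\sum_i|w_i|^a. \tag{2.2}$$

Define the *intrinsic term* $V$ and the *imbalance term* $B$ as follows.

| Tail order | $V$ | $B$ |
|---|---|---|
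| $\alpha/2<\beta<\alpha$ | $\big(\sum_{j=2}^K n_j^{2-2r}\big)^{1/(2r)}$ | $\big(\sum_{i=1}^N\lvert w_i\rvert^r\big)^{1/r}$ |
| $\beta=\alpha$ | $\big(\sum_{j=2}^K\log(Kn_j)\big)^{1/2}$ | $b\log(e+b)$ |
| $\beta>\alpha$ | $(K-1)^{1/2}$ | $\sum_{i=1}^N\lvert w_i\rvert^{s}$ |

In all cases $V\ge1$ and $\sum_iw_i^2\le B$. For equal sample sizes, $B=0$.

A superscript $\sigma$ indicates that observation $i$ has been replaced by observation $\sigma(i)$. Put
$$L^\sigma=\sum_iw_iY_{\sigma(i)},\qquad D^\sigma=\|H\mu^\sigma\|^2,$$
and write $L$ for $L^{\mathrm{id}}$. Note that $0\le D^\sigma\le\Delta$. Let $\pi$ be a uniform random permutation independent of the data.

**Proposition 2.** *For every design,*
$$S-S^\pi=(\Delta-D^\pi)+(L-L^\pi)+O(\sqrt{B\Delta})+O_P(V+\sqrt{V\Delta}), \tag{2.3}$$
$$\tilde S-\tilde S^\pi\ge\Delta-D^\pi-O_P(V+\sqrt{V\Delta}), \tag{2.4}$$
$$ED^\pi=\frac{K-1}{N-1}\Delta\le\frac\Delta2,\qquad \operatorname{Var}\sqrt{D^\pi}\le C. \tag{2.5}$$

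The proof is in Appendix A.2. The term $L-L^\pi$, which is absent from (2.4), is the source of the loss in unbalanced designs.

## 3. DISCO hypothesis tests

### 3.1. Permutation tests and their thresholds

Fix a level $\alpha_0\in(0,1)$ and $\gamma\in(0,1-\alpha_0)$. The DISCO $F$ ratio is an increasing function of $S$ for fixed $T$, and $T$ is invariant under permutations. The DISCO test therefore rejects when
$$\hat p=\frac{1+\#\{k\le R:S^{\pi_k}\ge S\}}{R+1}\le\alpha_0,$$
where $\pi_1,\dots,\pi_R$ are independent uniform permutations. We assume only that $\alpha_0(R+1)\ge1$, since otherwise rejection is impossible. The *reweighted test* uses $\tilde S$ in place of $S$. Both tests have level $\alpha_0$ by exchangeability.

Failure to reject requires at least $\lfloor\alpha_0(R+1)\rfloor\ge\alpha_0R/2$ exceedances. By Markov's inequality,
$$P(\hat p>\alpha_0)\le\frac2{\alpha_0}P(S^\pi\ge S), \tag{3.1}$$
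and the same holds for $\tilde S$.

The *detection threshold* of a test is
$$\rho=\sup\{\Delta:\ F_1,\dots,F_K\in\mathcal P_\beta\text{ and the power is less than }1-\gamma\}.$$

In the proofs, limits are taken along arbitrary sequences in which the design, $p$, $R$ and the distributions may all vary.

### 3.2. The threshold of the DISCO test

**Theorem 1.** *There are constants $c_1,c_2>0$, depending only on $\alpha,\beta,\alpha_0,\gamma$, such that for every design, every dimension and every admissible $R$,*
$$c_1\min(M,\,V+B)\ \le\ \rho_{\rm DISCO}\ \le\ c_2\min(M,\,V+B).$$

**Proof.** We prove the upper bound here and the lower bound in Appendix A.4. Since $\Delta\le CM$, it suffices to show that the power tends to one whenever $\Delta/(V+B)\to\infty$.

Along such a sequence, (2.5) gives $P(\Delta-D^\pi\ge\Delta/3)\to1$, and both remainders in (2.3) are $o_P(\Delta)$. By (3.1), it remains to show that $L-L^\pi=o_P(\Delta)$. We find a number $\ell$, not depending on $\sigma$, such that $L^\sigma-\ell=o_P(\Delta)$ uniformly over fixed permutations $\sigma$.

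We may assume $b>0$ and omit terms with $w_i=0$. Let $\bar Y=|\bar X|^\alpha$, where $\bar X$ has the pooled law $\sum_j n_jF_j/N$. This law belongs to $\mathcal P_\beta$ and has embedded mean $\bar\mu$.

*Case $r<1$.* Take $\ell=0$. For $t>0$,
$$P(|L^\sigma|>t)\le\sum_iE\Big(1\wedge\frac{|w_i|Y_{\sigma(i)}}t\Big)\le\frac{(B/t)^r}{1-r}.$$
Thus $L^\sigma=O_P(B)=o_P(\Delta)$.

*Case $r>1$.* Here $1<s<\min(r,2)$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_i\xi_i|^s\le2\sum_iE|\xi_i|^s$ for independent centered variables. It gives
$$E|L^\sigma-EL^\sigma|^s\le CB, \tag{3.2}$$
and $B^{1/s}\le1+B=o(\Delta)$. Take $\ell=\sum_iw_iE\bar Y$. By Proposition 1(iii) and Hölder's inequality,
$$|EL^\sigma-\ell|\le C\sum_i|w_i|\,\delta_{\sigma(i)}^{2-2/s}\le CB^{1/s}\Delta^{1-1/s}=o(\Delta).$$

*Case $r=1$.* For $t>0$ put $u_i=t/|w_i|$ and $L_t^\sigma=\sum_iw_i(Y_{\sigma(i)}\wedge u_i)$. Since $P(Y_l>u)\le1/u$ and $E(Y_l\wedge u)^2\le2u$,
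$$P(L_t^\sigma\ne L^\sigma)\le b/t,\qquad \operatorname{Var}L_t^\sigma\le2bt. \tag{3.3}$$
Take $t=\Delta$. As $b\le B=o(\Delta)$, we get $L^\sigma-EL_t^\sigma=o_P(\Delta)$. With $\ell=\sum_iw_iE(\bar Y\wedge u_i)$, Proposition 1(iv) and Jensen's inequality give
$$|EL_t^\sigma-\ell|\le C\sum_i|w_i|\log\Big(e+\frac{\Delta\,\delta_{\sigma(i)}^2}{|w_i|}\Big)\le Cb\log\Big(e+\frac{\Delta^2}b\Big).$$
Because $e+\Delta^2/b\le(e+b)(e+\Delta/b)^2$, this is at most $C\{B+2b\log(e+\Delta/b)\}=o(\Delta)$. $\square$

### 3.3. The optimal threshold

The next theorem shows that $V$ is the smallest order that any test can attain.

**Theorem 2.** *There are constants $c_3,c_4>0$, depending only on $\alpha,\beta,\alpha_0,\gamma$, such that in every design and dimension:*

(i) *every test of level $\alpha_0$ has $\rho\ge c_3V$;*

(ii) *the reweighted test has $\rho\le c_4V$.*

**Proof.** If $\Delta/V\to\infty$, then (2.4) and (2.5) give $P(\tilde S^\pi\ge\tilde S)\to0$. The power tends to one by (3.1), which proves (ii). Part (i) is proved in Appendix A.3. $\square$

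The reweighted test does not depend on $\beta$, so it is rate-optimal for all $\beta>\alpha/2$ simultaneously.

### 3.4. Consistency

Recall that $\Delta$ is at most of order $M$. Call a test *uniformly consistent* on $\mathcal P_\beta$ along a sequence of designs if, for every $\varepsilon>0$, its power tends to one uniformly over the alternatives with $\Delta\ge\varepsilon M$.

**Corollary 1.** *The DISCO test is uniformly consistent on $\mathcal P_\beta$ if and only if*
$$M\to\infty\quad\text{and}\quad B=o(M).$$
*For $\beta>\alpha$, the second condition is equivalent to $\sum_j|1-n_j/n_*|=o(M)$. The reweighted test is uniformly consistent if and only if $M\to\infty$.*

**Proof.** Uniform consistency means that $\rho/M\to0$ for every $\gamma$. In the three tail regimes $V$ is at most $M^{1/(2r)}$, $C\sqrt{M\log M}$ and $\sqrt M$, respectively. Since $V\ge1$, we have $V=o(M)$ exactly when $M\to\infty$. Now apply Theorems 1 and 2.

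For the equivalent condition, note that $b=\sum_j|1-n_j/n_*|$. At most $2M$ of the $w_i$ are nonzero, because either $n_*=n_1$ or $N<2M$. For $r>1$, Hölder's inequality therefore gives $B\le b\le B^{1/s}(2M)^{1-1/s}$. $\square$

**Corollary 2.** *The DISCO test is minimax rate-optimal if the sample sizes are equal or if $K$ is bounded. If $K$ is fixed and each $n_j/N$ has a positive limit, it is consistent against every fixed alternative with a finite moment of some order greater than $\alpha/2$.*

**Proof.** Equal sizes give $B=0$. In general, for $0<a\le1$, (2.2) and subadditivity give
$$\sum_i|w_i|^a\le4\sum_i\big|n_{j(i)}^{-1}-n_1^{-1}\big|^a\le4\sum_{j\ge2}n_j^{1-a}.$$
Thus $b\le4K$, and for $r<1$ the Cauchy–Schwarz inequality gives $B^r\le4\sqrt K\,V^r$. Hence $B/V$ is bounded when $K$ is bounded.

For the last statement, rescale the data so that all $F_j\in\mathcal P_\beta$ for some $\beta>\alpha/2$. This does not change the test. Then $\Delta$ is of order $N$, whereas $V+B=o(N)$. $\square$

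**Remark.** The restriction $\beta>\alpha/2$ is necessary for uniform consistency. Let the odd-numbered samples be identically zero. Let the other distributions put mass $\varepsilon$ at one point of norm $\varepsilon^{-2/\alpha}$ and the remaining mass at zero. All these laws lie in $\mathcal P_{\alpha/2}$, and $\Delta\ge M/4$. As $\varepsilon\to0$, the law of the data converges in total variation to a null law.

## 4. Examples

**Example 1 (Two samples).** For $K=2$, $\Delta$ is of order $n_2\,\mathcal E_\alpha(F_1,F_2)$. Whatever the ratio $n_1/n_2$, the smallest uniformly detectable energy distance has order
$$n_2^{-(2-\alpha/\beta)}\quad(\beta<\alpha),\qquad \frac{\sqrt{\log n_2}}{n_2}\quad(\beta=\alpha),\qquad \frac1{n_2}\quad(\beta>\alpha),$$
and DISCO attains it. The middle case covers Cauchy-type tails with the usual index $\alpha=1$.

**Example 2 (Two sample sizes).** Let half of the samples have size $2n$ and half have size $n$. The two terms have the following orders.

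| Tail order | $V$ | $B$ |
|---|---|---|
| $\alpha/2<\beta<\alpha$ | $K^{1/(2r)}n^{1/r-1}$ | $K^{1/r}n^{1/r-1}$ |
| $\beta=\alpha$ | $\sqrt{K\log(Kn)}$ | $K\log K$ |
| $\beta>\alpha$ | $\sqrt K$ | $Kn^{1/r-1}$ |

Suppose that $n\to\infty$ and $K$ is of order $n^\nu$, with $\nu\ge0$. By Corollary 1, DISCO is uniformly consistent exactly when
$$\alpha<\beta\,\frac{\nu+2}{\nu+1}.$$
The admissible range of the index thus shrinks as the number of samples grows. For the reweighted test it remains $\alpha<2\beta$.

**Example 3 (Failure with binary data).** Take $k$ samples of size 4 from the Bernoulli$(1/8)$ law and $k$ samples of size 2 that are identically zero. For binary data the distance components are the ANOVA sums of squares. As $k\to\infty$, the law of large numbers gives
$$T/k\to11/24,\qquad \sum_jW_j/k\to21/64,\qquad S/k\to25/192.$$
The proof of (2.5) applies conditionally to the bounded vectors $Z_i$ in place of $\mu_i$. It gives $S^\pi/k\to11/72>25/192$ in probability. Hence the power of DISCO tends to zero, while that of the reweighted test tends to one.

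## 5. Summary

For tails of order $\beta>\alpha/2$, the detection threshold of the DISCO permutation test has order $\min(M,V+B)$, and the best possible threshold has order $V$. These are worst-case statements, sharp up to constants that do not depend on the design or the dimension. DISCO is rate-optimal with equal sample sizes or a bounded number of samples. With many unequal samples it can fail even for bounded data, and reweighting the within-sample components restores the optimal rate.

## Appendix

### A.1. Proof of Proposition 1

Put $a=\alpha\wedge1$, so that $a>\alpha/2$, and let $m(x,y)=(x\wedge y)^a(x\vee y)^{\alpha-a}$. Apply to (2.1) subadditivity if $\alpha\le1$, and the mean value theorem if $\alpha>1$. This gives
$$|\langle\phi(x),\phi(y)\rangle|\le3m(|x|,|y|).$$
Similar bounds appear in Janson (2021, Lemma 3.2). On an enlarged probability space, take independent pairs $(X,\zeta)$ and $(X',\zeta')$ with $|X|\le\zeta$ and $|X'|\le\zeta'$, where $\zeta,\zeta'$ are Pareto$(\beta)$. That is, $P(\zeta>t)=t^{-\beta}$ for $t\ge1$.

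(i) The variables $U=\zeta\wedge\zeta'$ and $U'=(\zeta\vee\zeta')/U$ are independent, with laws Pareto$(2\beta)$ and Pareto$(\beta)$. Hence
$$P(m(\zeta,\zeta')>t)=P\big(U^\alpha (U')^{\alpha-a}>t\big)\le t^{-2r}E(U')^{2r(\alpha-a)}.$$
The expectation is finite because $2r(\alpha-a)<\beta$.

(ii) We use Schur's test. Since $\mathcal P_\beta\subset\mathcal P_\alpha$, take $\beta=\alpha$ and let the two pairs be identically distributed. For bounded $h$, the arithmetic–geometric mean inequality and symmetry give
$$\|Eh(X)\phi(X)\|^2\le3E\big[h(X)^2m(\zeta,\zeta')(\zeta'/\zeta)^{\alpha/2}\big]\le3\alpha\,Eh(X)^2\int_0^\infty m(1,y)y^{-1-\alpha/2}dy.$$
The integral converges because $\alpha-a<\alpha/2<a$. For $h=\langle v,\phi\rangle I\{|\langle v,\phi\rangle|\le n\}$ we obtain
$$Eh^2=\langle v,Eh\phi\rangle\le C\|v\|(Eh^2)^{1/2}.$$
Now let $n\to\infty$.

(iii) and (iv). Fix an integer $k$ with $2k>\beta$. Choose $h$ equal to $0$ on $(0,1)$, to $1$ on $(2,\infty)$, and to a polynomial on $[1,2]$, such that
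$$\int_0^2u^i(1-h(u))\lambda(du)=0,\qquad 1\le i<k.$$
This is possible because the monomials are linearly independent in $L^2([1,2],\lambda)$. The function $v(u)=-2h(u)\kappa(0)$ belongs to $\mathcal H$, with $\|v\|\le C$. Put
$$\psi(x)=\langle v,\phi(x)\rangle=2\int(1-e^{-u|x|^2})h(u)\lambda(du).$$
Then $|\psi|\le C$. Taylor's formula and the vanishing moments give $\big||x|^\alpha-\psi(x)\big|\le C|x|^{2k}$. Therefore
$$\big|\psi(x)-(|x|^\alpha\wedge1)\big|\le C(|x|^{2k}\wedge1).$$

Apply this to $t^{-1/\alpha}X$ and $t^{-1/\alpha}X'$. The expected errors are at most $Ct^{-r}$, since $2k>\beta$. By (2.1), the embedded means of the rescaled variables are at distance $\delta/\sqrt t$. Multiplying by $t$, we obtain
$$\big|E(|X|^\alpha\wedge t)-E(|X'|^\alpha\wedge t)\big|\le C(\delta\sqrt t+t^{1-r}),\qquad t>0.$$
Raising the truncation level from $t$ to $u$ changes the left side by at most $\int_t^uy^{-r}dy$. We may assume $\delta>0$. For (iii), take $t=\delta^{-2/(2r-1)}$ and $u=\infty$. For (iv), take $t=u\wedge\delta^{-2}$. $\square$

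### A.2. Proof of Proposition 2

*Step 1: the entries of $H$.* Suppose that $f\ge0$, that $f(x)/x$ is nondecreasing, and that $f(x)/x^2$ is nonincreasing. Then
$$\sum_{i,l}f(|H_{il}|)\le6\sum_{j\ge2}n_j^2f(1/n_j). \tag{A.1}$$
Indeed, for $j\ge2$ the $j$th diagonal block has entries in $[0,1/n_j]$. All the other entries together have absolute sum at most $3M$ and sum of squares at most $2$. Since $f(x)\le f(1/M)(Mx+M^2x^2)$, they contribute at most $5M^2f(1/M)$. Finally, $M^2f(1/M)\le\sum_{j\ge2}n_j^2f(1/n_j)$, because $Mf(1/M)\le n_jf(1/n_j)$ for $j\ge2$.

*Step 2: forms with zero diagonal.* Let $H^\circ$ be $H$ with its diagonal set to zero. Let $\tilde H=H-\sum_j\theta_jQ_j$, so that $\tilde S=\langle Z,\tilde HZ\rangle$. For $i$ in sample $j$ we have $\theta_j(1-1/n_j)=H_{ii}$. Consequently each $J\in\{H^\circ,\tilde H\}$ satisfies
$$J_{ii}=0,\qquad |J_{il}|\le2|H_{il}|,\qquad \|(J\mu^\sigma)_i-(H\mu^\sigma)_i\|\le CH_{ii}.$$
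Fix $\sigma$, and put $e=Z^\sigma-\mu^\sigma$ and $v=J\mu^\sigma$. We claim that
$$\langle Z^\sigma,JZ^\sigma\rangle-\langle\mu^\sigma,J\mu^\sigma\rangle=\langle e,Je\rangle+2\langle v,e\rangle=O_P(V+\sqrt{V\Delta}), \tag{A.2}$$
uniformly in $\sigma$.

Let $\Phi(z)=z\wedge z^2$ and $f(x)=E\Phi(x\zeta^{\alpha/2})$, with $\zeta$ Pareto$(\beta)$. For every $t>0$, the function $f(\cdot/t)$ satisfies the hypotheses of (A.1). Direct integration gives
$$f(x)\le Cx^{2r}\ \ (r<1),\qquad f(x)\le Cx^2\log(e/x)\ \ (r=1,\ x\le1),\qquad f(x)\le Cx^2\ \ (r>1).$$

The form $\langle e,Je\rangle$ is the sum over $i<l$ of the doubly centered versions of $2J_{il}\langle Z_{\sigma(i)},Z_{\sigma(l)}\rangle$. Double centering has norm at most $1$ in $L^2$ and at most $4$ in $L^1$, and it makes the terms for distinct pairs orthogonal. Before centering, split each term according to whether its absolute value exceeds $t$. Apply Chebyshev's inequality to the small parts and Markov's inequality to the large parts. By Proposition 1(i) and (A.1),
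$$P(|\langle e,Je\rangle|>t)\le C\sum_{i<l}f(|H_{il}|/t)\le C\sum_{j\ge2}n_j^2f\Big(\frac1{n_jt}\Big).$$
Take $t=\Lambda V$ with $\Lambda\ge1$. The bound is at most $C\Lambda^{-2r}$ for $r<1$ and $C\Lambda^{-2}$ for $r>1$. For $r=1$ it is at most $C\Lambda^{-2}(3+\log\Lambda)$, since
$$\sum_{j\ge2}\log(en_j\Lambda V)=V^2+(K-1)\{\log(e\Lambda)+\log(V/K)\}\le V^2(3+\log\Lambda).$$
Thus $\langle e,Je\rangle=O_P(V)$.

For the linear term, put $q=2(r\wedge1)$ and $u=H\mu^\sigma$. Then $\sum_i\|u_i\|^2\le\Delta$. The $u_i$ sum to zero and are constant on sample 1, so
$$\sum_i\|u_i\|\le2\sum_{i>n_1}\|u_i\|\le2\sqrt{M\Delta}.$$
Also $M^{2-q}\le\sum_{j\ge2}n_j^{2-q}\le V^q$. By Hölder's inequality,
$$\sum_i\|u_i\|^q\le(2\sqrt{M\Delta})^{2-q}\Delta^{q-1}\le2(V\Delta)^{q/2}.$$
Inequality (A.1) gives $\sum_iH_{ii}^q\le6V^q$. Hence $\sum_i\|v_i\|^q\le C(V+\sqrt{V\Delta})^q$.

It remains to note that $P(|\langle v,e\rangle|>t)\le Ct^{-q}\sum_i\|v_i\|^q$. For $r\ge1$, this follows from Proposition 1(ii) and Chebyshev's inequality. For $r<1$, the same truncation as above, applied to the independent terms $\langle v_i,Z_{\sigma(i)}\rangle$, bounds the probability by $C\sum_if(\|v_i\|/t)$. This proves (A.2).

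*Step 3: proof of (2.3) and (2.4).* Taking $J=H^\circ$ gives
$$S^\sigma=D^\sigma+\sum_iH_{ii}\big(Y_{\sigma(i)}-\|\mu_{\sigma(i)}\|^2\big)+O_P(V+\sqrt{V\Delta}).$$
The number $H_{ii}-w_i$ does not depend on $i$, so $H_{ii}$ may be replaced by $w_i$ in the difference $S-S^\sigma$. Moreover,
$$\Big|\sum_iw_i\big(\|\mu_i\|^2-\|\mu_{\sigma(i)}\|^2\big)\Big|\le C\sum_i|w_i|(\delta_i+\delta_{\sigma(i)})\le C\sqrt{B\Delta}.$$
Conditioning on $\pi$ gives (2.3). For (2.4), take $J=\tilde H$ and use $\langle\mu,\tilde H\mu\rangle=\Delta$ and $\langle\mu^\sigma,\tilde H\mu^\sigma\rangle\le D^\sigma$.

*Step 4: proof of (2.5).* The expectation of $\langle\mu_{\pi(i)}-\bar\mu,\mu_{\pi(l)}-\bar\mu\rangle$ is $\Delta/N$ if $i=l$, and $-\Delta/\{N(N-1)\}$ otherwise. The diagonal entries of $H$ sum to $K-1$, and all its entries sum to zero. This gives $ED^\pi$, and the inequality follows from $K\le N/2$.

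The walk on permutations generated by uniform transpositions has spectral gap $2/(N-1)$ (Diaconis and Shahshahani (1981)). Thus every real function $g$ satisfies
$$\operatorname{Var}g(\pi)\le\frac1N\sum_{i<l}E\big(g(\pi)-g(\pi\circ(i\,l))\big)_+^2.$$
Kim (2021) uses related concentration for permuted kernel statistics. Take $g(\sigma)=\|H\mu^\sigma\|$, which is the maximum of $\langle u,\mu^\sigma\rangle$ over unit vectors $u$ in the range of $H$. For a maximizing $u$,
$$g(\sigma)-g(\sigma\circ(i\,l))\le\langle u_i-u_l,\mu_{\sigma(i)}-\mu_{\sigma(l)}\rangle\le C\|u_i-u_l\|.$$
Since $\sum_{i<l}\|u_i-u_l\|^2\le N$, the variance is at most $C$. $\square$

### A.3. Proof of Theorem 2(i)

We use Ingster's method of random signs; see Baraud (2002). In this subsection and the next, all distributions are supported on one coordinate axis. By (2.1), for $x,y>0$,
$$\langle\phi(x)-\phi(-x),\phi(y)-\phi(-y)\rangle=(x+y)^\alpha-|x-y|^\alpha>0. \tag{A.3}$$

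Let $F_0$ be the symmetric law under which $|X|$ is Pareto$(\beta)$. For $0<\varepsilon\le1$, put
$$g_\varepsilon(x)=\operatorname{sgn}(x)\,I\{\varepsilon/2<|x|^{-\beta}\le\varepsilon\}.$$
Then $\int g_\varepsilon^2\,dF_0=\varepsilon/2$. By scaling and (A.3), $\|\int\phi g_\varepsilon\,dF_0\|^2=c_0\varepsilon^{2-1/r}$, where $c_0=c_0(\alpha,\beta)>0$.

Take $F_1=F_0$. For $j\ge2$, take
$$dF_j=\Big(1+\sum_m\xi_{jm}a_{jm}g_{\varepsilon_{jm}}\Big)dF_0,$$
where the $\xi_{jm}$ are independent uniform signs. For a small $\omega\in(0,1]$, choose the parameters as follows.

| Case | Values of $m$ | $\varepsilon_{jm}$ | $a_{jm}^2$ |
|---|---|---|---|
| $r<1$ | $m=0$ | $(n_jV)^{-r}$ | $\omega$ |
| $r=1$ | integers $0\le m<\frac12\log(Kn_j)$ | $2^{-m}$ | $\omega2^m/(n_jV)$ |
| $r>1$ | $m=0$ | $1$ | $\omega/(n_jV)$ |

For each $j$ the perturbations are odd and have disjoint supports. Also $a_{jm}^2\le1$; when $r=1$ this follows from $2^m\le\sqrt{Kn_j}\le n_jV$. Hence each $F_j$ is a probability law with the same distribution of $|X|$ as $F_0$.

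Put $u_{jm}=n_ja_{jm}^2\varepsilon_{jm}$. Substitution gives, in each case,
$$\sum_{j,m} u_{jm}^2\le\omega^2,\qquad \sum_{j,m} u_{jm}\varepsilon_{jm}^{1-1/r}\ge\omega V/2.$$
For $r=1$ we have used that the number of values of $m$ lies between $\frac12\log(Kn_j)$ and $\log(Kn_j)$.

Now $\Delta=\|H\mu\|^2$ is the squared norm of a Rademacher sum in a Hilbert space. Therefore $E_\xi\Delta^2\le3(E_\xi\Delta)^2$. Since $n_j\le N/2$ for $j\ge2$,
$$E_\xi\Delta=c_0\sum_{j,m}(1-n_j/N)u_{jm}\varepsilon_{jm}^{1-1/r}\ge c_0\omega V/4.$$
By the Paley–Zygmund inequality, the set $\Omega=\{\xi:\Delta\ge c_0\omega V/8\}$ has probability at least $1/12$. It is invariant under $\xi\mapsto-\xi$.

Let $\ell_\xi$ be the likelihood ratio of the data with respect to $F_0^{\otimes N}$. Then
$$E_0\ell_\xi\ell_{\xi'}=\prod_{j\ge2}\Big(1+\sum_m\frac{\xi_{jm}\xi'_{jm}u_{jm}}{2n_j}\Big)^{n_j}\le e^{U},\qquad U=\frac12\sum_{j,m}\xi_{jm}\xi'_{jm}u_{jm}.$$
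Consider the uniform mixture over $\Omega$. By symmetry, and because $\cosh U-1\ge0$, its $\chi^2$ divergence from the null law is at most
$$E[\cosh U-1\mid\xi,\xi'\in\Omega]\le144\,E[\cosh U-1]\le144(e^{\omega^2/8}-1).$$
The average power over $\Omega$ of any level $\alpha_0$ test is thus at most $\alpha_0+12(e^{\omega^2/8}-1)^{1/2}$. Choose $\omega$ so that this is less than $1-\gamma$. Then $\rho\ge c_0\omega V/8$. $\square$

### A.4. Proof of the lower bound in Theorem 1

Suppose that $\rho_{\rm DISCO}/\min(M,V+B)\to0$ along some sequence. By Theorem 2(i), $\rho_{\rm DISCO}\ge c_3V$. It follows that
$$B/V\to\infty,\qquad \eta:=\frac{2\rho_{\rm DISCO}}{\min(M,B)}\to0.$$
We construct alternatives with $\Delta\ge\eta\min(M,B)=2\rho_{\rm DISCO}$ whose power has upper limit at most $\alpha_0$. This contradicts the definition of the threshold.

We use the following consequence of the variance formula of Hoeffding (1951), valid for any real array:
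$$\operatorname{Var}\sum_ic_{i\pi(i)}\le\frac1{N-1}\sum_{i,l}c_{il}^2. \tag{A.4}$$

**The alternatives.** Let $X_i=\xi_iY_i^{1/\alpha}$, where all the $\xi_i$ and $Y_i$ are independent. The $\xi_i$ are signs with $E\xi_i=(-1)^{j(i)}\tau$, for some $\tau\in[0,1]$ chosen below.

If $r<1$, let every $Y_i$ be positive stable, with $Ee^{-uY_i}=e^{-u^r/2}$. Then
$$P(Y_i>y)\le\frac{E(1-e^{-Y_i/y})}{1-e^{-1}}\le y^{-r}.$$
If $r\ge1$, fix $\omega\in(0,1]$, put $\varepsilon_i=\omega|w_i|\le1/2$, and define $Y_i\ge0$ by
$$P(Y_i>y)=\tfrac12\big\{(1\wedge y^{-r})-\operatorname{sgn}(w_i)(\varepsilon_i\wedge y^{-r})\big\},\qquad y>0.$$
Thus the far tail is removed in the small samples and doubled in the large ones. In both cases the law of $X_i$ depends only on $j(i)$ and belongs to $\mathcal P_\beta$.

Write $\mu_i=\mu_i^++(-1)^{j(i)}\tau\mu_i^-$, where
$$\mu_i^\pm=\tfrac12E\{\phi(Y_i^{1/\alpha})\pm\phi(-Y_i^{1/\alpha})\}.$$
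By (2.1), $\langle\mu_i^+,\mu_l^-\rangle=0$ for all $i,l$. Hence $\Delta=\Delta_++\tau^2\Delta_-$, where $\Delta_+$ and $\Delta_-$ are the sums of squared deviations of the vectors $\mu_i^+$ and $(-1)^{j(i)}\mu_i^-$ from their respective averages.

By (A.3), $\langle\mu_i^-,\mu_l^-\rangle\ge c'$ for some $c'=c'(\alpha,\beta)>0$. For $r\ge1$ this uses the fact that all the $Y_i$ have density $\frac r2y^{-r-1}$ on $[1,2^{1/r}]$. The odd-numbered samples contain at least $N/2$ observations, and the even-numbered samples contain at least $M/2$. Therefore
$$\Delta_-\ge\frac1N\cdot\frac N2\cdot\frac M2\cdot4c'=c'M.$$
Once $\eta\le c'$, we can choose $\tau$ so that
$$\Delta=\Delta_++\eta\min(M,B). \tag{A.5}$$

If $r<1$, then $\Delta_+=0$. If $r\ge1$, compare the law of $Y_i$ with the law corresponding to $w_i=0$. Apart from the atom at zero, the two differ only on $(\varepsilon_i^{-1/r},\infty)$, where their densities differ by $\frac r2y^{-r-1}$. Integrating $\sqrt y$ against this difference shows that $\mu_i^+$ is within $C\varepsilon_i^{s/2}$ of a common vector. Hence
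$$\Delta_+\le C\omega^s\sum_i|w_i|^s. \tag{A.6}$$

**Case $r<1$.** Here $\Delta=o(B)$, so (2.3) gives
$$S-S^\pi=L-L^\pi+o_P(B).$$
Let $\Gamma=\sum_i|w_{\pi(i)}-w_i|^r$. By (2.2) and (A.4), $E\Gamma\ge B^r/2\to\infty$ and $\operatorname{Var}\Gamma\le2E\Gamma$. Thus $P(\Gamma\ge B^r/4)\to1$.

Given $\pi$, the variable $L-L^\pi=\sum_i(w_{\pi(i)}-w_i)Y_{\pi(i)}$ has the law of $aY_1-a'Y_2$, where $a,a'\ge0$ and $a^r+(a')^r=\Gamma$. A stable law has a bounded density. So on $\{\Gamma\ge B^r/4\}$ the conditional density of $(L-L^\pi)/B$ is at most $C$. It follows that
$$P(L^\pi\ge L,\ S^\pi<S)\to0.$$

Let $\hat p_L$ be the permutation $p$-value computed from $L$ with the same permutations as $\hat p$. The last display gives $E(\hat p_L-\hat p)_+\to0$, uniformly in $R$. Since the $Y_i$ are i.i.d., $P(\hat p_L\le x)\le x$ for all $x\ge0$. Therefore $\limsup P(\hat p\le\alpha_0)\le\alpha_0$.

**The mean of $L-L^\pi$ for $r\ge1$.** Define $u_i=t/|w_i|$ and $L_t^\sigma$ as in Section 3.2, allowing $t=\infty$. Put $G_l(u)=\int_0^u(\varepsilon_l\wedge y^{-r})dy$. The common part of the survival functions cancels in $E(L_t-L_t^\pi)$. Discarding the pairs with $w_iw_l<0$, whose contribution is negative, gives
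$$E(L_t-L_t^\pi)\le-\frac12\sum_i|w_i|\Big\{G_i(u_i)-\frac1N\sum_{l:\,w_iw_l>0}G_l(u_i)\Big\}. \tag{A.7}$$
Each inner sum has at most $N/2$ terms.

**Case $r=1$.** Since $B\to\infty$, also $b\to\infty$. Take $\omega=1$ and $t=b\sqrt{\log b}$. For $t\ge1$,
$$G_i(u_i)=1+\log t,\qquad G_l(u_i)\le1+\log t+|w_l|/|w_i|.$$
By (A.7),
$$E(L_t-L_t^\pi)\le-\frac b4\log t+\frac b2=-\Big(\frac14+o(1)\Big)B.$$
By (3.3), truncation changes $L$ or $L^\pi$ with probability at most $2b/t\to0$. By (3.3), and by (A.4) applied to $E(L_t^\pi\mid\pi)$, both $L_t$ and $L_t^\pi$ have variance at most $6bt=o(B^2)$. Finally, (A.5) and (A.6) give $\Delta\le Cb+\eta B=o(B)$. Thus (2.3) yields
$$S-S^\pi\le-\big(\tfrac14+o_P(1)\big)B.$$

**Case $r>1$.** Take $t=\infty$, so that $G_l(\infty)=\frac r{r-1}(\omega|w_l|)^{s-1}$. Let $I$ be the set of indices with $w_i>0$, or the set with $w_i<0$. Chebyshev's sum inequality gives
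$$\sum_{i\in I}|w_i|\sum_{l\in I}|w_l|^{s-1}\le\frac N2\sum_{i\in I}|w_i|^s.$$
Hence (A.7) gives $E(L-L^\pi)\le-\omega^{s-1}B/4$.

By (A.4), $E(L^\pi\mid\pi)$ has variance at most $C\sum_iw_i^2\le CB$. Together with (3.2), this shows that $L-L^\pi$ differs from its mean by $o_P(B)$. By (A.5) and (A.6), $\Delta\le(C\omega^s+\eta)B$. Thus (2.3) yields
$$S-S^\pi\le\big\{C\omega^{s/2}-\tfrac14\omega^{s-1}+o_P(1)\big\}B,$$
where $C$ does not depend on $\omega$. Since $s-1<s/2$, the constant in braces is negative for a small fixed $\omega$.

For every $r\ge1$ we have therefore shown that $P(S^\pi\ge S)\to1$. Then $E\hat p\to1$, so the power tends to zero. This gives the contradiction in all cases. $\square$

## References

Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. *J. Amer. Statist. Assoc.* **99**.

Anderson, M. J. and Walsh, D. C. I. (2013). PERMANOVA, ANOSIM, and the Mantel test in the face of heterogeneous dispersions: What null hypothesis are you testing? *Ecol. Monogr.* **83**.

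Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**.

Box, G. E. P. (1954). Some theorems on quadratic forms applied in the study of analysis of variance problems, I. *Ann. Math. Statist.* **25**.

Dang, X., Nguyen, D., Chen, Y. and Zhang, J. (2021). A new Gini correlation between quantitative and qualitative variables. *Scand. J. Statist.* **48**.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* **57**.

Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* **22**.

Janson, S. (2021). On distance covariance in metric and Hilbert spaces. *ALEA* **18**. arXiv:1910.13358.

Jiménez-Gamero, M. D. and Sillero-Denamiel, M. R. (2025). The $k$-sample problem using Gini covariance for large $k$. *J. Multivariate Anal.*

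Kim, I. (2021). Comparing a large number of multivariate distributions. *Bernoulli* **27**. arXiv:1904.05741.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* **50**. arXiv:2003.13208.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**.

Rizzo, M. L. and Székely, G. J. (2010). DISCO analysis: A nonparametric extension of analysis of variance. *Ann. Appl. Statist.* **4**, 1034–1055.

Sang, Y. and Dang, X. (2023). Asymptotic normality of Gini correlation in high dimension with applications to the $K$-sample problem. *Electron. J. Statist.* **17**. arXiv:2203.00081.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44**.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41**.

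von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**.

Zhan, D. and Hart, J. D. (2014). Testing equality of a large number of densities. *Biometrika* **101**.
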